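# Decision-Oriented Maintenance Learning: Exact Out-of-Sample Guarantees from the Exponential Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maintenance policy trained on its empirical cost may perform worse out of sample. For $K$ decisions, costs in $[0,1]$ and Natarajan dimension at most $D$, Xie, Abdin and Fang (2025) bound this gap by $\sqrt{8(D\log(2n)+2D\log K+\log(2/\delta))/n}$. We determine the worst-case gap, including its leading constant, for every policy class whose exponential dimension $d_E$ is large relative to its Natarajan dimension. Uniformly over all sample sizes and all $\delta\le1/2$, it is $(1+o(1))\varphi((d_E\log2+\log(1/\delta))/n)$, where $\varphi$ is explicit and $\varphi(x)\sim\sqrt{x/2}$ near zero. The minimax excess risk is $(1+o(1))\varphi(d_E\log2/n)$, and empirical decision-risk minimization attains it. For every class, we also prove the finite-sample bound $\sqrt{(2D\log K+\log(1/\delta))/(2n)}+2\sqrt{D/n}$, whose leading constant is optimal. The upper bounds extend to sliding-window data.

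## 1. Introduction

### 1.1. Background

In predictive maintenance, sensor data are used to forecast remaining useful life (RUL), and the forecast determines when to order parts and replace the asset. The Integrated Estimate-Optimize (IEO) framework of Xie et al. (2025) trains the forecast on the resulting maintenance cost. Their main theorem states that, with probability at least $1-\delta$, the true and empirical risks of all policies satisfy

$$
R(\pi)\le \hat R(\pi)+C\sqrt{\frac8n\Big(D\log(2n)+2D\log K+\log\frac2\delta\Big)}, \tag{1}
$$

where $C$ is the range of the cost. Their proof applies to any bounded cost.

Failure data are expensive, and a factor of four in such a bound is a factor of sixteen in the data it requires. Moreover, (1) treats all classes with the same $D$ and $K$ alike. This leads to our question: *for a given policy class, exactly how large can the out-of-sample gap be, and can any learning method improve on IEO in the worst case?*

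### 1.2. Related work

Our results draw on contextual optimization, multiclass learning and empirical process theory.

#### 1.2.1. Guarantees for contextual optimization

El Balghiti et al. (2023) prove Natarajan-dimension bounds of the same order as (1). Hu et al. (2022) obtain the order $\sqrt{D\log K/n}$ with an unspecified constant. This order also follows by chaining from the dimension comparisons of Ben-David et al. (1995). Removing $\log n$ is therefore not new in itself. We identify the optimal constant, and the quantity that replaces $D\log K$ for an individual class.

#### 1.2.2. Multiclass learning

For the zero-one loss, Cohen et al. (2025) and Pabbaraju (2026) determine the agnostic sample complexity up to logarithmic factors, using the Natarajan and DS dimensions. These results do not cover general costs. The exponential dimension appears as an auxiliary parameter in Brukhim et al. (2022). We show that it governs learning under general costs, and that it fixes the leading constant when it dominates the Natarajan dimension.

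#### 1.2.3. Sharp deviation inequalities

For classes of sets, Devroye (1982) recovers Hoeffding's exponent using a large ghost sample, at the price of evaluating the growth function at $n^2$. Talagrand (1994) removes this dependence on $n$, with unspecified constants. Asadi et al. (2018), Zhou et al. (2022) and Liu (2025) develop information-theoretic forms of chaining.

Our upper bound builds on these ideas, on the selector arrays of Steinke and Zakynthinou (2020) and Haghifam et al. (2020), and on the conditioning argument of Marton (1986). Reducing variance by revealing random coordinates comes from Haussler (1995) and Montanari (2008). Our lower bound uses a planted model, as in Addario-Berry et al. (2010) and Niles-Weed and Zadik (2020). The main additional step is to make the two bounds meet inside an arbitrary class.

### 1.3. Contributions

1. We prove an explicit guarantee that is smaller than (1) for all parameter values, together with a class-specific version that does not involve $K$ (Theorem 1).
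2. We determine the worst-case gap and the minimax excess risk to first order, at every sample size, for every class whose exponential dimension dominates its Natarajan dimension (Theorem 2). For all other classes we determine the minimax excess risk up to absolute constants.
3. We show that the leading constant of Theorem 1 is optimal, even for the ordering-replacement cost, and we extend the guarantee to overlapping windows.

## 2. Problem Setting

Logarithms are natural, $[k]=\{1,\dots,k\}$, and $[a]^+=\max\{a,0\}$.

### 2.1. Decision variables and objective

A context $X\in\mathcal X$ is observed, a decision $z\in\mathcal Z$ is taken, and a scenario $\xi$ from a finite set $\Xi$ determines the cost $c(z;\xi)$.

**Assumption 1.** The observations $(X_t,\xi_t)$, $t\in[n]$, are i.i.d. with law $P$.

**Assumption 2.** There are $K\ge2$ decisions, and $c$ takes values in an interval of length $C$.

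For a class $\Pi$ of policies $\pi:\mathcal X\to\mathcal Z$, define

$$
R(\pi)=\mathbb E\,c(\pi(X);\xi),\qquad \hat R(\pi)=\frac1n\sum_{t=1}^n c(\pi(X_t);\xi_t),\qquad \Gamma=\sup_{\pi\in\Pi}\{R(\pi)-\hat R(\pi)\}.
$$

We take $\mathcal X$ and the parameter space of $\Pi$ to be standard Borel, with policies jointly Borel in parameter and context. Then $\Gamma$ is universally measurable and has universally measurable near-maximizers (Bertsekas and Shreve, 1978, Chapter 7).

### 2.2. Policy complexity

The growth function $G(k)$ is the largest number of words $(\pi(x_1),\dots,\pi(x_k))$, $\pi\in\Pi$, over sequences of $k$ contexts, with repetitions allowed.

**Definition 1.** The *Natarajan dimension* $d_N$ is the largest $k$ for which some such set of words contains a product of $k$ two-element sets. The *exponential dimension* $d_E$ is the largest $k$ with $G(k)\ge2^k$.

**Assumption 3.** We have $1\le d_N\le D$ for an integer $D$.

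We use the following bound of Haussler and Long (1995). If a set $\mathcal H$ of words of length $k\ge D$ has Natarajan dimension at most $D$ and uses at most $K'$ letters in each coordinate, then

$$
|\mathcal H|\le\sum_{i\le D}\binom ki\binom{K'}2^i\le\Big(\frac{ekK'^2}{2D}\Big)^D. \tag{2}
$$

In particular, $d_N\le d_E<\infty$.

### 2.3. Worst-case criteria

Fix $\Pi$ as a set of maps. An *instance* consists of a finite $\Xi$, a cost with values in $[0,1]$, and a law $P$. Define

$$
\mathsf{Gap}_{n,\delta}(\Pi)=\inf\{t:\ P^n(\Gamma>t)\le\delta\text{ for every instance}\},
$$

$$
\mathsf{Reg}_n(\Pi)=\sup_{\Xi,c}\ \inf_{\hat\pi}\ \sup_P\Big\{\mathbb E R(\hat\pi)-\inf_{\pi\in\Pi}R(\pi)\Big\}.
$$

The first is the best possible replacement for the error term in (1) when $C=1$. In the second, the learner $\hat\pi$ knows $c$, may randomize, and may output policies outside $\Pi$.

Let $\mathrm{kl}(q\|p)$ be the Kullback–Leibler divergence between Bernoulli laws. Our answers involve the inverse of the sharp form of Pinsker's inequality (Vajda, 1970):

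$$
\varphi(x)=\max\{p-q:\ p,q\in[0,1],\ \mathrm{kl}(q\|p)\le x\}\ \le\ \sqrt{x/2}.
$$

## 3. Consistency Analysis

We first show why $D$ and $K$ do not describe an individual class. We then state the upper bounds, their exactness, and the extension to dependent data.

### 3.1. A motivating example

**Example 1.** Let $\Pi_1$ consist of the $K$ constant policies. Let $\Pi_2$ follow a fixed rule that uses all $K$ decisions, but switch to an emergency decision when a scalar health index falls below a tunable threshold. Both classes have $d_N=1$, so (1) does not distinguish them. However, $d_E(\Pi_1)=\lfloor\log_2K\rfloor$, whereas $\Pi_2$ has $G(k)\le k+1$ and hence $d_E(\Pi_2)=1$. By Corollary 2 below, their minimax excess risks differ by a factor of order $\sqrt{\log K}$ for large $n$.

### 3.2. Non-asymptotic guarantee

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $\varepsilon(n,\delta)$ be either*

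$$
\text{(a)}\quad \varphi\Big(\frac{2D\log K+\log(1/\delta)}n\Big)+2\sqrt{\frac Dn},
$$

*or, for a fixed integer $j\ge4D$,*

$$
\text{(b)}\quad \varphi\Big(\frac{\frac j{j-2D}\log G(j)+\log(1/\delta)}n\Big)+5\sqrt{\frac jn}.
$$

*For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R(\pi)\le\hat R(\pi)+C\varepsilon(n,\delta)\qquad\text{for all }\pi\in\Pi.
$$

*Moreover, $\mathbb E\Gamma\le C\varepsilon(n,1)$.*

*Proof.* See Appendix A.4. We reveal the decisions of the selected policy at random contexts, and track both the remaining uncertainty about its cost and the information gained about the sample. ∎

By Cauchy–Schwarz, the ratio of bound (a) to the error term in (1) is at most $(\frac1{16}+\frac1{2\log(2n)})^{1/2}<1$. Thus (a) is always smaller.

**Corollary 1.** *Under the same assumptions, any minimizer $\hat\pi$ of $\hat R$ over $\Pi$ satisfies $\mathbb ER(\hat\pi)-\inf_\Pi R\le\mathbb E\Gamma\le C\varepsilon(n,1)$.*

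*Proof.* For each fixed $\pi$, we have $\mathbb E\hat R(\hat\pi)\le\mathbb E\hat R(\pi)=R(\pi)$. ∎

### 3.3. Exact worst-case performance

The next theorem is our main result.

**Theorem 2.** *For every $\eta>0$ there is $M$, depending only on $\eta$, with the following property. For every class satisfying Assumption 3 and $d_E\ge Md_N$, every $n\ge1$, and every $\delta\in(0,1/2]$, both ratios*

$$
\frac{\mathsf{Gap}_{n,\delta}(\Pi)}{\varphi\big((d_E\log2+\log(1/\delta))/n\big)}
\qquad\text{and}\qquad
\frac{\mathsf{Reg}_n(\Pi)}{\varphi(d_E\log2/n)}
$$

*lie in $[1-\eta,1+\eta]$. Empirical decision-risk minimization achieves the upper bound on $\mathsf{Reg}_n$.*

*Proof.* See Appendix A.5. The class already displays $2^{(1-o(1))d_E}$ behaviors on $o(d_E)$ contexts. On so few contexts, a good policy can be hidden among these behaviors with negligible loss. ∎

**Corollary 2.** *There is an absolute constant $c_0>0$ such that every class satisfying Assumption 3 obeys*

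$$
c_0\min\{1,\sqrt{d_E/n}\}\le\mathsf{Reg}_n(\Pi)\le\min\{1,12\sqrt{d_E/n}\}.
$$

**Corollary 3.** *As $\min\{D,K\}\to\infty$, uniformly in $n\ge1$ and $\delta\le1/2$,*

$$
\sup_\Pi\mathsf{Gap}_{n,\delta}(\Pi)\sim\varphi\Big(\frac{2D\log K+\log(1/\delta)}n\Big),\qquad
\sup_\Pi\mathsf{Reg}_n(\Pi)\sim\varphi\Big(\frac{2D\log K}n\Big),
$$

*where the suprema range over classes with $K$ decisions and $1\le d_N\le D$.*

*Proof of Corollaries 2 and 3.* See Appendix A.6. ∎

Thus the factor $8$ in (1) should be $1/2$, and no smaller value is possible.

**Remark 1.** Theorem 2 needs a condition on $d_E/d_N$. Consider all maps from $d$ contexts to two decisions, so that $d_E=d_N=d$. Maximizing separately at each context gives

$$
\mathsf{Reg}_n\le\sup_{c,P}\mathbb E\Gamma\le\sup_P\frac12\sum_i\sqrt{P(X=x_i)/n}\le\frac12\sqrt{d/n}.
$$

The constant $1/2$ is below $\sqrt{(\log2)/2}$.

### 3.4. Overlapping windows

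**Assumption 4.** All observations have law $P$, and any two sets of observations whose indices are at least $W$ apart are independent.

This includes the sliding-window model of Xie et al. (2025).

**Theorem 3.** *Under Assumptions 2–4 and $n\ge W$, Theorem 1 and Corollary 1 hold with $\varepsilon(n/W,\cdot)$ in place of $\varepsilon(n,\cdot)$.*

*Proof.* See Appendix A.7. ∎

Compared with Theorem 2 of Xie et al., this improves the constant and removes the terms in $\log\lceil n/W\rceil$ and $\log W$. When $W$ divides $n$, repeating each of $n/W$ independent observations $W$ times transfers our lower bounds to Assumption 4. We do not claim sharpness for their narrower window model.

## 4. Case Study: Ordering and Replacement

In the model of Xie et al., a decision consists of integer ordering, decommissioning and replacement times. They satisfy $0\le z_o,z_d\le z_r$ and $z_r\in\{\Delta_r,2\Delta_r,\dots,\bar Z\}$. For a random lead time $\tau\in[0,\bar\tau]$ and $T_r=\max\{z_r,z_o+\tau\}$, their cost can be written as

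$$
c(z;\xi)=\mathbb E_\tau\Big[c_h(T_r-z_o-\tau)+c_p(\max\{\xi,T_r\}-z_d)+c_f[T_r-\xi]^+\mathbf 1\{\xi<z_d\}\Big]. \tag{3}
$$

This particular cost already forces the leading constant in Theorem 1(a).

**Proposition 1.** *Fix positive unit costs, $\Delta_r$ and the law of $\tau$. Take $\Xi=\{0,\dots,\bar Z\}$ and let $C$ be the range of (3). If $\bar Z$, $D$ and $n/(D\log K)$ tend to infinity, there are classes with $d_N\le D$ and laws $P$ for which*

$$
\mathbb E\Gamma\ge(1-o(1))\,C\sqrt{D\log K/n}.
$$

*Proof.* See Appendix A.8. The classes are general decision maps and need not arise from a prognostic model. ∎

The turbofan study of Xie et al. has $K=73{,}669$ decisions. At $n=7000$, ignoring confidence terms, the coefficient of $C\sqrt{D/n}$ falls from $16.0$ in (1) to at most $5.35$ in Theorem 1(a). Their available bound on $D$ for the LSTM policy is too large for either guarantee to be numerically informative at this sample size.

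## 5. Concluding Remarks

The exponential dimension determines the worst-case difficulty of learning a policy under bounded costs. When it dominates the Natarajan dimension, it determines the whole learning curve to first order, and exact IEO training is minimax optimal with the right constant.

Two questions remain open. One is the exact constant for classes with bounded $d_E/d_N$. The other is the best constant in Theorem 1(a) for fixed $D$. Our uniform bounds cover any training algorithm with output in $\Pi$, but the excess-risk bounds assume exact empirical minimization.

## References

- Addario-Berry, L., Broutin, N., Devroye, L., Lugosi, G., 2010. On combinatorial testing problems. *Ann. Statist.* 38.
- Asadi, A., Abbe, E., Verdú, S., 2018. Chaining mutual information and tightening generalization bounds. *NeurIPS*.
- Ben-David, S., Cesa-Bianchi, N., Haussler, D., Long, P., 1995. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *J. Comput. Syst. Sci.* 50.
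- Bertsekas, D., Shreve, S., 1978. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press.
- Brukhim, N., Carmon, D., Dinur, I., Moran, S., Yehudayoff, A., 2022. A characterization of multiclass learnability. *FOCS*.
- Cohen, A., Erez, L., Hanneke, S., Koren, T., Mansour, Y., Moran, S., Zhang, Q., 2025. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659.
- Devroye, L., 1982. Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.* 12.
- El Balghiti, O., Elmachtoub, A., Grigas, P., Tewari, A., 2023. Generalization bounds in the predict-then-optimize framework. *Math. Oper. Res.* 48.
- Fischer, P., Matoušek, J., 2001. A lower bound for families of Natarajan dimension $d$. *J. Combin. Theory A* 95.
- Göös, M., Pitassi, T., Watson, T., 2017. Query-to-communication lifting for BPP. *FOCS*.
- Haghifam, M., Negrea, J., Khisti, A., Roy, D., Dziugaite, G.K., 2020. Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms. *NeurIPS*.
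- Haussler, D., 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- Haussler, D., Long, P., 1995. A generalization of Sauer's lemma. *J. Combin. Theory A* 71.
- Hu, Y., Kallus, N., Mao, X., 2022. Fast rates for contextual linear optimization. *Management Sci.* 68.
- Liu, J., 2025. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.
- Marton, K., 1986. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory* 32.
- Montanari, A., 2008. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Niles-Weed, J., Zadik, I., 2020. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*.
- Pabbaraju, C., 2026. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.
- Steinke, T., Zakynthinou, L., 2020. Reasoning about generalization via conditional mutual information. *COLT*.
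- Talagrand, M., 1994. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* 22.
- Vajda, I., 1970. Note on discrimination information and variation. *IEEE Trans. Inf. Theory* 16.
- Xie, Z., Abdin, A., Fang, Y., 2025. Data-driven maintenance optimization: Aligning prognostic learning with decision objective. arXiv:2506.19698.
- Zhou, R., Tian, C., Liu, T., 2022. Stochastic chaining and strengthened information-theoretic generalization bounds. arXiv:2201.12192.

## Appendix A. Omitted Proofs

Except in A.8, costs are rescaled to $[0,1]$. We write $\mathsf H$ for entropy and $\mathrm{TV}$ for total variation distance. The Donsker–Varadhan inequality gives the implication

$$
\log\mathbb E_Pe^{sU}\le\frac{s^2}{8N}\ \text{ for all }s>0
\quad\Longrightarrow\quad
\mathbb E_QU\le\sqrt{\frac{\mathrm{KL}(Q\|P)}{2N}}. \tag{4}
$$

### A.1. Properties of $\varphi$

**Lemma 1.** *The function $\varphi$ is concave and nondecreasing. It satisfies $1-e^{-x}\le\varphi(x)\le\min\{1,\sqrt{x/2}\}$, and $\varphi(x)\sim\sqrt{x/2}$ as $x\to0$. The difference $\sqrt{x/2}-\varphi(x)$ is nondecreasing.*

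*Proof.* Concavity follows from joint convexity of $\mathrm{kl}$. The bounds follow from the choice $q=0$ and from Pinsker's inequality. Taking $p=1/2$ gives the behavior at zero.

For the last claim, let $t>x$, and let $(p,q)$ attain $\varphi(t)$, so that $q<p<1$. The function $g(r)=\mathrm{kl}(r\|p)$ has $g''\ge4$. Therefore

$$
0=g(p)\ge g(r)+g'(r)(p-r)+2(p-r)^2\ge g(r)-g'(r)^2/8,
$$

and so $|(\sqrt g)'|\ge\sqrt2$ on $(0,p)$. If $g(q)\le x$, then $\varphi(t)=\varphi(x)$. Otherwise choose $q'\in(q,p]$ with $g(q')=x$. Then $\varphi(t)-\varphi(x)\le q'-q\le\sqrt{t/2}-\sqrt{x/2}$. ∎

It follows that $\varphi$ is subadditive, that $\varphi(\lambda x)\le\lambda\varphi(x)$ for $\lambda\ge1$, and that $\varphi(x)$ is within absolute constant factors of $\min\{1,\sqrt x\}$. Data processing gives $\mathrm{TV}\le\varphi(\mathrm{KL})$.

### A.2. A chaining inequality

**Lemma 2.** *Let $V\ge1$ and $B\ge V\log4$, and put $L(t)=B+V\log(et/(2V))$. Suppose $\log G(k)\le L(k)$ for all integers $k\ge V$. If the sample has a law $Q$ with $\mathrm{KL}(Q\|P^n)\le\kappa$, while $R$ is still computed under $P$, then*

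$$
\mathbb E_Q\Gamma\le\varphi\Big(\frac{B+\kappa}n\Big)+2\sqrt{\frac Vn}.
$$

*Proof.* It suffices to bound $\gamma=\mathbb E_Q[R(\hat\pi)-\hat R(\hat\pi)]$ for an arbitrary measurable selection $\hat\pi\in\Pi$. Set

$$
x=\frac{B+\kappa}n,\quad b=\frac{B+\kappa}{2V},\quad y=2(\sqrt b+2)^2,\quad m=\lceil2y\rceil,\quad k_0=\lfloor4y^3V\rfloor.
$$

Note that $b\ge\log2$ and $y\ge16$.

*Step 1: hiding the sample.* Draw $J$ uniformly from $[m]^n$, independently of the sample. Form an $n\times m$ array $O$ by placing observation $i$ in cell $(i,J_i)$ and filling the other cells independently from $P$. If $Q=P^n$, then $O$ and $J$ are independent. For general $Q$, the chain rule for relative entropy therefore gives

$$
\mathsf H(J\mid O)\ge n\log m-\kappa. \tag{5}
$$

Let $T=(I,A),T_1,T_2,\dots$ be uniform cells, independent of one another and of everything above. Let $F$ be the cost of $\hat\pi$ at cell $T$, and put $S=1-m\mathbf 1\{J_I=A\}$. Given $(O,J)$, the mean of $FS$ is the average cost over the array minus $\hat R(\hat\pi)$. The filler observations are independent of $\hat\pi$, so

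$$
\mathbb E[FS]=\frac{m-1}m\,\gamma. \tag{6}
$$

*Step 2: revealing decisions.* Let $Y_k$ be the decision of $\hat\pi$ at cell $T_k$, and let $\mathcal G_k=\sigma(O,T_1,Y_1,\dots,T_k,Y_k)$. Write $q_{k,i}$ for the law of $J_i$ given $\mathcal G_k$, and $u$ for the uniform law on $[m]$. Define

$$
F_k=\mathbb E[F\mid\mathcal G_k,T],\qquad S_k=\mathbb E[S\mid\mathcal G_k,T]=1-mq_{k,I}(A),
$$

$$
v_k=\mathbb E(F-F_k)^2,\qquad \iota_k=\frac1n\sum_i\mathbb E\,\mathrm{KL}(q_{k,i}\|u).
$$

Also put $H_k=\mathsf H(Y_1,\dots,Y_k\mid O,T_1,\dots,T_k)\le\log G(k)$. Subadditivity of entropy and (5) give

$$
n\iota_k\le n\log m-\mathsf H(J\mid\mathcal G_k)\le\kappa+H_k.
$$

Given $(\mathcal G_k,T)$, the variable $F\in[0,1]$ is a function of the decision at $T$. If that decision has conditional law $(p_z)$, then the conditional variance of $F$ is at most $\frac12\sum_zp_z(1-p_z)\le\frac12\mathsf H(p)$. Hence $v_k\le(H_{k+1}-H_k)/2$.

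The pairs $(T_k,Y_k)$ are exchangeable given $O$, and conditioning reduces entropy. The increments of $H_k$ are thus nonincreasing, so $v_k\le H_{k+1}/(2(k+1))$. For $t\ge V$ we have $L(t)\ge V$, so $L(t)/t$ is nonincreasing. Consequently, for real $t\ge k_0$,

$$
\iota_{\lfloor t\rfloor}\le\frac{\kappa+L(t)}n,\qquad v_{\lfloor t\rfloor}\le\frac{L(t)}{2t}. \tag{7}
$$

*Step 3: summing increments.* Since $v_k\to0$ and $S$ is bounded, orthogonality of martingale increments gives

$$
\mathbb E[FS]=\mathbb E[F_{k_0}S_{k_0}]+\sum_{k>k_0}\mathbb E[(F_k-F_{k-1})(S_k-S_{k-1})]. \tag{8}
$$

The first term is at most $\mathbb E[S_{k_0}]^+=\mathbb E\,\mathrm{TV}(q_{k_0,I},u)\le\varphi(\iota_{k_0})$, where the positive part is taken inside the expectation and the last step is Jensen's inequality.

Next, $\mathbb E(F_k-F_{k-1})^2=v_{k-1}-v_k$. Probability vectors satisfy $\|q-q'\|_2^2\le2\,\mathrm{TV}(q,q')^2\le\mathrm{KL}(q\|q')$. Therefore

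$$
\mathbb E(S_k-S_{k-1})^2=\frac mn\sum_i\mathbb E\|q_{k,i}-q_{k-1,i}\|_2^2\le m(\iota_k-\iota_{k-1}).
$$

Put $\lambda(t)=\sqrt{t/k_0}$ and $w(t)=\sqrt{k_0}/(2t^{3/2})$. Then $w$ is a probability density on $[k_0,\infty)$, with $\int_k^\infty w=1/\lambda(k)$ and $\int_{k_0}^\infty wL=L(k_0)+2V$. Tonelli's theorem and (7) yield

$$
\sum_{k>k_0}\lambda(k)(v_{k-1}-v_k)=v_{k_0}+\int_{k_0}^\infty\lambda'(t)v_{\lfloor t\rfloor}\,dt\le\frac{L(k_0)+V}{k_0},
$$

$$
\iota_{k_0}+\sum_{k>k_0}\frac{\iota_k-\iota_{k-1}}{\lambda(k)}=\int_{k_0}^\infty w(t)\iota_{\lfloor t\rfloor}\,dt\le\bar\iota:=\frac{\kappa+L(k_0)+2V}n.
$$

Set $a=m(L(k_0)+V)/k_0$. Applying Cauchy–Schwarz to the sum in (8) gives

$$
\mathbb E[FS]\le\varphi(\iota_{k_0})+\sqrt{a(\bar\iota-\iota_{k_0})}. \tag{9}
$$

*Step 4: constants.* We have $1+4\log2<4$, and $3\log(s+2)\le4s$ for $s\ge0.8$. Since $\sqrt b>0.8$,

$$
\frac{\kappa+L(k_0)}V\le2b+1+\log(2y^3)\le2b+4+8\sqrt b=y-4.
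$$

Hence

$$
\bar\iota\le\frac{(y-2)V}n,\qquad a\le\frac{(2y+1)(y-3)}{4y^3-1}\le\frac1{2y},\qquad \Big(\frac m{m-1}\Big)^2\le\frac y{y-1}.
$$

Using Cauchy–Schwarz again, together with $(y+1)(y-2)\le y(y-1)$, we obtain

$$
\frac m{m-1}\Big(\sqrt{\iota_{k_0}/2}+\sqrt{a(\bar\iota-\iota_{k_0})}\Big)
\le\frac m{m-1}\sqrt{(\tfrac12+a)\bar\iota}
\le\sqrt{\frac{yV}{2n}}=\sqrt{\frac x2}+2\sqrt{\frac Vn}. \tag{10}
$$

In particular, $\gamma\le\sqrt{yV/(2n)}$.

If $\iota_{k_0}\ge x$, Lemma 1 gives $\varphi(\iota_{k_0})\le\sqrt{\iota_{k_0}/2}-(\sqrt{x/2}-\varphi(x))$. The subtracted quantity is nonnegative, so (6), (9) and (10) prove the claim. If $\iota_{k_0}<x$, then

$$
\gamma=\mathbb E[FS]+\frac\gamma m\le\varphi(x)+\sqrt{\frac V{2n}}+\frac1{2y}\sqrt{\frac{yV}{2n}}\le\varphi(x)+2\sqrt{\frac Vn}.\qquad∎
$$

### A.3. Few contexts determine the growth function

**Lemma 3.** *If $d_N\le D$ and $k\ge j>2D$, then*

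$$
\Big(1-\frac{2D}j\Big)\log G(k)\le\log G(j)+j\log\frac{ek}j+D\log\frac{ek}{2D}.
$$

The proof uses a maximal set of coordinates, as in the density-restoring partitions of Göös et al. (2017), but selects rare patterns rather than frequent ones.

*Proof.* Let $\mathcal H$ be a set of $G(k)$ words realized on $k$ contexts, and put $\theta=(\log|\mathcal H|)/j$. Write $\mu(h_A)$ for the fraction of $\mathcal H$ that agrees with $h$ on $A\subseteq[k]$.

For each $h\in\mathcal H$, choose an inclusion-maximal $A$ satisfying $\mu(h_A)\le e^{-\theta|A|}$. The empty set satisfies this inequality. Since $\mu(h_A)\ge e^{-\theta j}$, we have $|A|\le j$. By maximality, each $i\notin A$ satisfies

$$
\mu(h_{A\cup\{i\}})>e^{-\theta(|A|+1)}\ge e^{-\theta}\mu(h_A).
$$

Group the words by $(A,h_A)$. There are at most $(ek/j)^jG(j)$ groups. Within a group, the last display permits at most $e^\theta$ letters in each coordinate. By (2), each group has at most $(ek/(2D))^De^{2D\theta}$ words. Taking logarithms and rearranging proves the lemma. ∎

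### A.4. Proof of Theorem 1

For (a), inequality (2) allows $V=D$ and $B=2D\log K$ in Lemma 2.

For (b), put $\alpha=j/(j-2D)\le2$ and $V=\alpha(j+D)\le5j/2$. For $k\ge V$, Lemma 3 and concavity of the logarithm give

$$
\log G(k)\le\alpha\log G(j)+V\log\frac{3ek}{2(j+D)}\le\alpha\log G(j)+V\log6+V\log\frac{ek}{2V}.
$$

Apply Lemma 2 with $B=\alpha\log G(j)+V\log6$. Subadditivity of $\varphi$ separates the term $V\log6$ at a cost of at most $\sqrt{V\log6/(2n)}$, and $(2+\sqrt{(\log6)/2})\sqrt{5/2}<5$.

In both cases we have shown, for $\delta\in(0,1]$,

$$
\mathrm{KL}(Q\|P^n)\le\log(1/\delta)\quad\Longrightarrow\quad\mathbb E_Q\Gamma\le\varepsilon(n,\delta). \tag{11}
$$

Taking $Q=P^n$ gives the expectation bound. If the event $\{\Gamma>\varepsilon(n,\delta)\}$ had probability above $\delta$, then $P^n$ conditioned on it would contradict (11). ∎

### A.5. Proof of Theorem 2

We first extract a well-spread distribution from an arbitrary set of words.

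**Lemma 4.** *Let $\varnothing\ne\mathcal H\subseteq\mathcal Z^j$ and $\epsilon\in(0,1]$. There are positive integers $b_1,\dots,b_j$ and a law $\nu$ on $\mathcal H$ such that*

$$
|\mathcal H|\le(2/\epsilon)^j\prod_ib_i^{1+\epsilon},\qquad \nu\{h:h_A=z_A\}\le\prod_{i\in A}b_i^{-1}\quad\text{for all }A,z_A.
$$

*Proof.* Let $N_b$ count the prefixes of length $j-1$ having at least $b$ extensions in $\mathcal H$. Since $\sum_bb^{-1-\epsilon}\le2/\epsilon$,

$$
|\mathcal H|=\sum_bN_b\le(2/\epsilon)\max_bb^{1+\epsilon}N_b.
$$

Let $b_j$ attain the maximum. Apply induction to the $N_{b_j}$ corresponding prefixes. Then extend the random prefix by a uniform choice among $b_j$ of its extensions. ∎

*The planted model.* Let $\mathcal H$ be the words realized on distinct contexts $x_1,\dots,x_j$. Apply Lemma 4, suppose $\sigma=\sum_i\log b_i>0$, and put $w_i=(\log b_i)/\sigma$. Take $\Xi=\{0,1\}^{\mathcal Z}$ and $c(z;\xi)=\xi_z$. Fix $0<q<p<1$.

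Under $P_0$, the context is $x_i$ with probability $w_i$, and the bits of $\xi$ are independent Bernoulli$(p)$ variables, independent of the context. Under $P_h$, the only change is that bit $h_i$ has mean $q$ when the context is $x_i$. Put $\mathbb M_N=\sum_h\nu(h)P_h^N$.

**Lemma 5.** *For every $N\ge1$,*

$$
\mathrm{KL}(\mathbb M_N\|P_0^N)\le\Big[(1+\epsilon)(1-p)^{-\epsilon}N\,\mathrm{kl}(q\|p)-\sigma\Big]^++\frac j\epsilon.
$$

*Proof.* Put $r(1)=q/p$, $r(0)=(1-q)/(1-p)$, and $L_{i,z}=\prod_{t:X_t=x_i}r(\xi_{t,z})$. The likelihood ratio of the mixture is

$$
\mathcal L=\sum_{h'}\nu(h')\prod_iL_{i,h'_i}.
$$

Fix $h$, and write $\mathcal L=\sum_A\mathcal L_A$, where $\mathcal L_A$ collects the words agreeing with $h$ exactly on $A$. Under $P_h^N$, condition on the contexts and the planted bits. All other bits are independent Bernoulli$(p)$ variables, and their likelihood factors have mean one. The conditional mean of $\mathcal L_A$ is therefore at most $e^{-w(A)\sigma}\prod_{i\in A}L_{i,h_i}$, where $w(A)=\sum_{i\in A}w_i$.

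Set $\rho=(\mathbb E_pr^{1+\epsilon}-1)/\epsilon$, with $\mathbb E_p$ denoting expectation over a Bernoulli$(p)$ bit. Subadditivity and concavity of $t^\epsilon$ give

$$
\mathbb E_h\mathcal L^\epsilon\le\sum_Ae^{-\epsilon w(A)\sigma}(1+\epsilon w(A)\rho)^N\le2^je^{\epsilon[N\rho-\sigma]^+}.
$$

By Jensen's inequality, $\mathbb E_h\log\mathcal L\le[N\rho-\sigma]^++j/\epsilon$. Averaging over $h$ bounds the divergence.

It remains to estimate $\rho$. The functions $(t^{1+\epsilon}-1-(1+\epsilon)(t-1))/\epsilon$ and $t\log t-t+1$ vanish with their first derivatives at $1$. The ratio of their second derivatives is $(1+\epsilon)t^\epsilon$. Their means at $t=r$ are $\rho$ and $\mathrm{kl}(q\|p)$, respectively. Since $r\le1/(1-p)$, we get $\rho\le(1+\epsilon)(1-p)^{-\epsilon}\mathrm{kl}(q\|p)$. ∎

To prove Theorem 2, take any sequence of triples $(\Pi,n,\delta)$ with $d_E/d_N\to\infty$ and $\delta\le1/2$. It suffices to show that both ratios tend to one. Put

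$$
\Lambda_0=d_E\log2,\qquad\Lambda=\Lambda_0+\log(1/\delta),\qquad j=\lceil\sqrt{d_Nd_E}\rceil,\qquad\epsilon=(j/d_E)^{1/3}.
$$

Eventually $4d_N\le j\le d_E$, and $\epsilon\to0$. We have $G(j)\le G(d_E+1)<2^{d_E+1}$. In the other direction, apply Lemma 3 with $D=d_N$ and $k=d_E$. Together these give

$$
\log G(j)=(1+o(1))\Lambda_0. \tag{12}
$$

Build the planted model on contexts attaining $G(j)$. Repeated contexts can be deleted, which only improves Lemmas 4 and 5. Since $j\log(2/\epsilon)=o(d_E)$, we have $\sigma\ge(1-o(1))\Lambda_0$.

Fix $\eta\in(0,1/4)$. It will tend to zero at the end.

*Upper bounds.* If $n\ge\eta d_E$, then $\sqrt{j/n}=o(\varphi(\Lambda_0/n))$. Theorem 1(b), Corollary 1 and (12) bound both ratios by $1+o(1)$. If $n<\eta d_E$, then $\varphi(\Lambda_0/n)\ge1-2^{-1/\eta}\ge1-\eta$, while gaps and excess risks are at most one.

*Choice of $p$ and $q$.* Given $x>0$, take a pair attaining $\varphi(x)$ and mix it with $(1/2,1/2)$, giving the latter weight $\eta$. The resulting pair satisfies

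$$
\mathrm{kl}(q\|p)\le(1-\eta)x,\qquad p-q=(1-\eta)\varphi(x),\qquad 0<q<p\le1-\eta/2. \tag{13}
$$

In particular, $(1+\epsilon)(1-p)^{-\epsilon}\to1$.

*Lower bound on the excess risk.* First suppose $n\ge\eta d_E$. Use (13) with $x=\Lambda_0/n$, and take $N=n+\lceil\epsilon n\rceil$. Lemma 5 eventually gives

$$
\mathrm{KL}(\mathbb M_N\|P_0^N)\le j/\epsilon=\epsilon^2d_E.
$$

Train any learner on the first $n$ observations, and let $U$ be its average cost on the remaining $N-n$. Under $P_0^N$, conditionally on the training data and the learner's randomness, these costs are independent Bernoulli$(p)$ variables. Hoeffding's lemma and (4) imply

$$
p-\mathbb E_{\mathbb M_N}U\le\sqrt{\frac{\epsilon d_E}{2n}}=o(\varphi(\Lambda_0/n)).
$$

Under $P_h$, the mean of $U$ is the learner's expected risk, and some policy in $\Pi$ has risk $q$. Averaging over $h$ gives

$$
\mathsf{Reg}_n\ge(1-\eta-o(1))\varphi(\Lambda_0/n).
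$$

If $n<\eta d_E$, put $n'=\lceil\eta d_E\rceil$. A learner can discard data, so $\mathsf{Reg}_n\ge\mathsf{Reg}_{n'}$, and eventually $\varphi(\Lambda_0/n')\ge1-2\eta$. Letting $\eta\to0$ proves the claim for $\mathsf{Reg}_n$.

*Lower bound on the gap.* By the preceding step and Corollary 1, there are instances with

$$
\mathbb E\Gamma\ge(1-o(1))\varphi(\Lambda_0/n). \tag{14}
$$

Pass to a subsequence on which $n$ is constant or tends to infinity, and $\log(1/\delta)/\Lambda\to\beta\in[0,1]$. If $n$ is constant, then (14) and $\Gamma\le1$ give $\Gamma\to1$ in probability, which suffices. We may therefore assume $n\to\infty$. Then $n\varphi(\Lambda/n)^2\to\infty$.

If $\beta=0$, then $\varphi(\Lambda_0/n)\sim\varphi(\Lambda/n)$. Changing one observation changes $\Gamma$ by at most $1/n$, so $\operatorname{Var}\Gamma\le1/(2n)$ by the Efron–Stein inequality. Chebyshev's inequality and (14) prove the claim, because $\delta\le1/2$.

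If $\beta>0$, use (13) with $x=\Lambda/n$. Lemma 5 gives

$$
\mathrm{KL}(\mathbb M_n\|P_0^n)\le([\beta-\eta]^++o(1))\Lambda.
$$

Let $\mathcal A$ be the event that $\min_\Pi\hat R\le p-(1-\eta)(p-q)$. Chebyshev's inequality for the planted policy shows that $\mathbb M_n(\mathcal A)\to1$. By data processing, eventually

$$
\log\frac1{P_0^n(\mathcal A)}\le\frac{\mathrm{KL}(\mathbb M_n\|P_0^n)+\log2}{\mathbb M_n(\mathcal A)}<\log\frac1\delta,
$$

since $[\beta-\eta]^+<\beta$. Under $P_0$, every policy has risk $p$. Thus $\Gamma\ge(1-\eta)^2\varphi(\Lambda/n)$ with probability above $\delta$. Letting $\eta\to0$ completes the proof. ∎

### A.6. Proofs of Corollaries 2 and 3

*Corollary 2.* For the upper bound, use Corollary 1 with version (b), $D=d_N$ and $j=4d_E$. Here $G(j)<2^j$, and $2\sqrt{\log2}+10<12$.

For the lower bound, let $M$ be given by Theorem 2 for $\eta=1/2$. Only the case $d_N>d_E/M$ remains, and we use the classical Assouad construction. Take the zero-one cost with $\Xi=\mathcal Z$, and let $X$ be uniform on $d_N$ shattered contexts. At each context, give the two witnessing decisions probabilities $(1\pm\theta)/2$, where $\theta=\frac12\min\{1,\sqrt{d_N/n}\}$.

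Sample laws that differ in one sign have divergence at most $3n\theta^2/d_N\le3/4$. By Pinsker's inequality, the average probability of choosing wrongly at each context is at least $(1-\sqrt{3/8})/2$. Each wrong choice adds at least $\theta/d_N$ to the excess risk. This proves the lower bound. ∎

For Corollary 3 we need an auxiliary example. Its link with box-free hypergraphs goes back to Fischer and Matoušek (2001). We include a random construction to keep the argument self-contained.

**Lemma 6.** *Let $K\ge2$, $a=D+1\ge16$, $s=\lceil2\sqrt{a\log(3a)}\rceil$ and $r=2a-s$. Some $\mathcal H\subseteq[K]^r$ has Natarajan dimension at most $D$ and at least $K^{r-2}$ elements.*

*Proof.* Note that $2\le s\le a$. Independently allow each assignment of letters to each $s$-set of coordinates, with probability $K^{-1/\binom rs}$. Let $\mathcal H$ consist of the words all of whose restrictions to $s$-sets are allowed. Then $\mathbb E|\mathcal H|=K^{r-1}$.

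Realizing a given product of pairs on $a$ coordinates requires $2^s\binom as$ specified assignments to be allowed. This has probability $K^{-g}$, where

$$
g=\prod_{i=0}^{s-1}\frac{2(a-i)}{r-i}=\prod_{i=0}^{s-1}\Big(1-\frac{s-i}{2a-2i}\Big)^{-1}\ge e^{s^2/(4a)}\ge3a.
$$

There are $\binom ra\binom K2^a\le2^{a-s}K^{2a}\le K^{3a-s}$ such products. The dimension therefore exceeds $D$ with probability at most $K^{-2}$. The remaining outcomes contribute at least $K^{r-1}-K^{r-2}\ge K^{r-2}$ to $\mathbb E|\mathcal H|$. ∎

*Corollary 3.* For large $D$ and $K$, the class in Lemma 6 has $d_E=\lfloor\log_2|\mathcal H|\rfloor\sim2D\log_2K$. Hence $d_E/d_N\to\infty$, and Theorem 2 gives both lower bounds.

For the upper bounds, fix $\eta>0$. If $n\ge\eta D\log K$, the term $2\sqrt{D/n}$ in Theorem 1(a) is $o(\varphi(2D\log K/n))$. Otherwise $\varphi(2D\log K/n)\ge1-e^{-2/\eta}$, and we use the trivial bound one. Now let $\eta\to0$. ∎

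### A.7. Proof of Theorem 3

As in Xie et al. (2025), split the indices by their residue modulo $W$. This gives i.i.d. subsamples of sizes $n_r$, with gaps $\Gamma_r$ satisfying $\Gamma\le\sum_r(n_r/n)\Gamma_r$.

Condition on any event $\mathcal A$ of probability at least $\delta$. Each subsample then has density at most $1/\delta$ relative to $P^{n_r}$. By (11) and concavity of $\varepsilon(n,\delta)$ as a function of $1/n$,

$$
\mathbb E[\Gamma\mid\mathcal A]\le\sum_r\frac{n_r}n\varepsilon(n_r,\delta)\le\varepsilon(n/W,\delta).
$$

The tail and expectation bounds follow as in A.4. The proof of Corollary 1 is unchanged. ∎

### A.8. Proof of Proposition 1

Put $c_\Sigma=c_h+c_p+c_f$, so that $C\le c_\Sigma(\bar Z+\bar\tau)$. Fix $\eta\in(0,1/4)$ and set $\xi=0$. Consider two groups of decisions.

- Those with $z_r\le\eta\bar Z$ cost at most $c_\Sigma(\eta\bar Z+\bar\tau)$.
- Those with $z_r\ge(1-\eta)\bar Z$, $z_o\le\eta\bar Z$ and $1\le z_d\le\eta\bar Z$ cost at least $c_\Sigma((1-2\eta)\bar Z-\bar\tau)$.

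For large $\bar Z$, each group contains a fraction of all decisions bounded away from zero. We can therefore choose distinct decisions $z_a^0,z_a^1$, $a\in[K']$, with $\log K'\sim\log K$ and

$$
\Delta_a:=c(z_a^1;0)-c(z_a^0;0)\ge(1-4\eta)C.
$$

Let $\mu_a$ be the average of these two costs.

Take $\mathcal H\subseteq[K']^r$ from Lemma 6. Use contexts $(i,\zeta)\in[r]\times\{0,1\}^{K'}$, and define $\pi_h(i,\zeta)=z_a^{\zeta_a}$ with $a=h_i$. At a fixed context, the decision and $h_i$ determine each other. A shattered set therefore has distinct indices $i$, and these indices are shattered by $\mathcal H$. Thus $d_N\le D$.

Draw $(i,\zeta)$ from the law $P_0$ of A.5 for the class $\mathcal H$, with $p=1/2$. Here $\sigma\sim2D\log K$. If $\hat w_i$ is the empirical frequency of index $i$, then

$$
R(\pi_h)-\hat R(\pi_h)=\sum_i(w_i-\hat w_i)\mu_{h_i}+\frac1n\sum_t\Delta_{h_{i_t}}\big(\tfrac12-\zeta_{t,h_{i_t}}\big).
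$$

The first sum is at least $-C\sum_i|w_i-\hat w_i|$, which has mean at least $-C\sqrt{2D/n}$. The expected maximum over $h$ of the second sum is convex and even in each $\Delta_a$. It is therefore nondecreasing in each $\Delta_a\ge0$. Consequently,

$$
\mathbb E\Gamma\ge(1-4\eta)C\,\mathbb E_0\Gamma_0-C\sqrt{2D/n},\qquad
\Gamma_0=\max_h\frac1n\sum_t\big(\tfrac12-\zeta_{t,h_{i_t}}\big).
$$

Choose $q<1/2$ with $n\,\mathrm{kl}(q\|\frac12)=(1-\eta)\sigma$, which is possible because $\sigma/n\to0$. Lemma 5 gives $\mathrm{KL}(\mathbb M_n\|P_0^n)=o(\sigma)$. The planted word gives $\mathbb E_{\mathbb M_n}\Gamma_0\ge\frac12-q$.

Since $\Gamma_0$ has bounded differences $1/n$, inequality (4) applies to $\Gamma_0-\mathbb E_0\Gamma_0$ with $N=n$. Hence

$$
\mathbb E_0\Gamma_0\ge\tfrac12-q-o(\sqrt{\sigma/n})=\big(\sqrt{1-\eta}-o(1)\big)\sqrt{D\log K/n}.
$$

Letting $\eta\to0$ proves the proposition. ∎
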